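# The Plane Search in a Wide Neighbourhood for Linear Programming over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior-point algorithms of Ai–Zhang type move along two directions, with step sizes $\alpha_1,\alpha_2$, inside a wide neighbourhood $\mathcal N(\tau_1,\tau_2,\eta)$. We ask whether, over a symmetric cone, the best step sizes can be found by local search. Put $\beta=1-\tau_2/\tau_1$. The points of the neighbourhood with given residuals and duality gap form a convex set for every problem if and only if $\beta\le 2/3$ or $\eta\beta\le 2\sqrt2/3$. Now take the Nesterov–Todd direction with centering parameter $\tau_1$, a feasible iterate, $\beta\le1/2$ and $\tau_2\ge1/25$. We prove that an admissible gap-reducing step stays admissible when it is shortened, and that every gap-reducing local minimizer of the plane search is global. The constant $1/25$ cannot be lowered. For smaller $\tau_2$ both statements hold on $\alpha_1\le0.95$, and the first extends to infeasible iterates under explicit safeguards. Finally, if $\eta=1$ and the cone has a simple factor of rank at least 5, the centrality condition at a fixed gap has no semidefinite description valid for all primal-dual pairs.

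**Keywords** symmetric cone; Euclidean Jordan algebra; interior-point methods; wide neighbourhood; plane search

**2000 MR Subject Classification** 90C51; 90C22; 90C25

## 1 Introduction

Linear programming over a symmetric cone $\mathcal K$, written $\mathcal K$-LP, includes linear (LP), second-order cone (SOCP) and semidefinite programming (SDP). Nesterov and Todd [13] developed primal-dual interior-point methods for this class, and Schmieta and Alizadeh [16] analyzed them with Jordan algebras. For monotone complementarity problems, Ai and Zhang [1] introduced a wide neighbourhood $\mathcal N(\tau_1,\tau_2,\eta)$ and split the Newton direction into two parts, each with its own step size. This gave the short-step iteration bound in a wide neighbourhood. Li and Terlaky [10] carried the method to SDP. Liu, Yang and Liu [12] and Liu, Shang and Han [11] gave infeasible versions over symmetric cones.

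The iteration bounds rest on one short explicit step, but the purpose of a wide neighbourhood is to allow longer ones. Algorithm 4.1 of [11] leaves both step sizes free, and Section 5.1 there asks for the greatest admissible value of one of them. The best pair solves a *plane search*: minimize the duality gap while staying in the neighbourhood. Its constraint is nonconvex and involves the eigenvalues of a product of noncommuting elements. Can the search nevertheless be solved globally by local means? For LP, Karimi, Luo and Tunçel [9] gave an exact plane search for a different family of directions. We know of no corresponding result for non-polyhedral symmetric cones.

We first determine exactly when the sections of the neighbourhood at fixed residuals and gap are convex (Theorem 3.1). Our main results concern the Nesterov–Todd (NT) direction with centering parameter $\tau_1\le 2\tau_2$. At a feasible iterate with $\tau_2\ge1/25$, the admissible gap-reducing steps form, together with the origin, a star-shaped set, and none of them is a spurious local minimizer (Theorems 5.1 and 5.2). The search then reduces to bisection on the gap, with a concave maximization in one variable as the test. The threshold $1/25$ is sharp, already for a cone with one $2\times2$ block (Theorem 5.3). Lastly, for $\eta=1$ and a simple factor of rank at least 5, the convexity cannot be expressed by a data-independent linear matrix inequality, even with auxiliary variables (Theorem 6.1).

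For matrices, Lemma 2.2 is essentially the concavity of Uhlmann's partial fidelities [17], and it is close to the arithmetic-geometric mean inequality of Bhatia and Kittaneh [3]. Our proof covers all symmetric cones and also gives an identity needed for the step sizes. Section 6 adapts Scheiderer's sum-of-squares obstruction [15], which was developed further in [5, 7] and applied to copositive cones over symmetric cones in [14].

Section 2 collects the algebraic tools. Section 3 treats convexity, and Section 4 sets up the plane search. Section 5 analyzes it. Section 6 concerns semidefinite descriptions, and Section 7 summarizes the results.

## 2 Euclidean Jordan Algebras and Symmetric Cones

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$; see [6]. We write $x\succeq0$ for $x\in\mathcal K$, $x\succ0$ for $x\in\operatorname{int}\mathcal K$, and $\lambda(x)$ for the vector of eigenvalues. The elements $x^+$ and $x^-$ keep the positive and the negative eigenvalues of $x$.

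Let $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. The operator $Q_x$ is self-adjoint, maps $\mathcal K$ into $\mathcal K$, and satisfies $Q_xe=x^2$. If $x=\sum x_ic_i$ for a Jordan frame $\{c_i\}$, then $L_x$ and $Q_x$ act on the Peirce space $\mathcal J_{ij}$ as multiplication by $(x_i+x_j)/2$ and $x_ix_j$.

For $x,s\succ0$, let $\sigma(x,s)$ be the vector of square roots of the eigenvalues of $Q_{x^{1/2}}s$. For $u,u'\in\mathbb R^r$, let $u\bullet u'$ be the least value of $\sum_iu_iu'_{\pi(i)}$ over all permutations $\pi$. We use the following known facts.

**Proposition 2.1.**

1. ([16, Proposition 21]) If $x,s,p\succ0$, then $\sigma(x,s)=\sigma(s,x)=\sigma(Q_px,Q_{p^{-1}}s)$.
2. ([13, 16]) If $x,s\succ0$, there is $p\succ0$, the NT scaling, with $Q_px=Q_{p^{-1}}s=:w$. Thus $\lambda(w)=\sigma(x,s)$.
3. ([2]) $\langle x,y\rangle\ge\lambda(x)\bullet\lambda(y)$ for all $x,y\in\mathcal J$.
4. (Min-max theorem; see [8]) If $x\succeq y$, then the $i$th largest eigenvalue of $x$ is at least that of $y$.

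**Lemma 2.1.** *Let $p\succ0$, $q=(p+p^{-1})/2$ and $\bar q=(p-p^{-1})/2$. Then $q^2=e+\bar q^2$ and*
$$Q_p+Q_{p^{-1}}=2(Q_q+Q_{\bar q}),\qquad (Q_q-Q_{\bar q})(Q_q+Q_{\bar q})=L_{e+2\bar q^2}.\tag{1}$$
*Moreover, $\langle Q_qx,y\rangle\ge\lambda(x)\bullet\lambda(y)$ for all $x,y\succeq0$.*

*Proof.* On the Peirce spaces of a frame of $p$, the identities (1) read
$$p_ip_j+(p_ip_j)^{-1}=2(q_iq_j+\bar q_i\bar q_j),\qquad q_i^2q_j^2-\bar q_i^2\bar q_j^2=1+\bar q_i^2+\bar q_j^2,$$
and both are immediate. For the inequality we may assume $x\succ0$, by continuity. Then $Q_qx$ has the spectrum of $Q_{x^{1/2}}q^2$, and $Q_{x^{1/2}}q^2\succeq Q_{x^{1/2}}e=x$. Apply parts 3 and 4 of Proposition 2.1. □

**Lemma 2.2.** *If $x,s,p\succ0$ and $\omega\succeq0$, then $\frac12\langle\omega,Q_px+Q_{p^{-1}}s\rangle\ge\lambda(\omega)\bullet\sigma(x,s)$.*

*Proof.* By scaling invariance of $\sigma$, it suffices to bound $\frac12\langle\omega,x+s\rangle$. Form $w,q,\bar q$ from the NT scaling of $(x,s)$. By (1),
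$$(x+s)/2=(Q_q+Q_{\bar q})w\succeq Q_qw.\tag{2}$$
Lemma 2.1 completes the proof. □

## 3 $\mathcal K$-LP Problems and Convexity of the Wide Neighbourhood

Consider the pair
$$\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,y\rangle:A^*y+s=c,\ s\in\mathcal K\},$$
with $A$ surjective. The *residuals* of $(x,y,s)$ are $b-Ax$ and $c-A^*y-s$, and its *gap* is $\mu=\langle x,s\rangle/r$. For $0<\tau_2<\tau_1<1$ and $\eta\ge1$, the neighbourhood $\mathcal N=\mathcal N(\tau_1,\tau_2,\eta)$ of [11] consists of the points with $x,s\succ0$ and
$$\lambda_{\min}(Q_{x^{1/2}}s)\ge\tau_2\mu,\qquad\|(\tau_1\mu e-Q_{x^{1/2}}s)^+\|_F\le\eta(\tau_1-\tau_2)\mu .$$
Membership does not depend on $y$, which we often omit.

Put $\beta=1-\tau_2/\tau_1$, $\psi(t)=((1-t^2)^+)^2$, $\Psi(u)=\sum_i\psi(u_i)$, and
$$D=\{u\in\mathbb R^r:\ u_i\ge\sqrt{1-\beta}\ \text{ for all } i,\ \ \Psi(u)\le\eta^2\beta^2\}.$$
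Then $(x,s)\in\mathcal N$ if and only if $\sigma(x,s)\in\sqrt{\tau_1\mu}\,D$. The set $D$ is closed and invariant under permutations. It also has the property
$$u\in D,\quad u_i'\ge\min(u_i,1)\ \text{ for all }i\quad\Longrightarrow\quad u'\in D.\tag{3}$$

**Lemma 3.1.** *The set $D$ is convex if*
$$\beta\le2/3\quad\text{or}\quad\eta\beta\le2\sqrt2/3.\tag{4}$$

*Proof.* The function $\psi$ is $C^1$, with $\psi''(t)=12t^2-4$ on $(0,1)$. Hence it is convex on $[1/\sqrt3,\infty)$, which settles the case $\beta\le2/3$. For the other case we show that $\{u>0:\Psi(u)\le\theta\}$ is convex whenever $\theta\le8/9$.

Suppose that a segment has $\Psi\le\theta$ at its ends and $\Psi>\theta$ somewhere. Translate it along $(1,\dots,1)$. This strictly decreases all positive values of $\Psi$ and eventually makes them zero. So we may assume that the maximum of $\Psi$ on the segment is less than $8/9$ and exceeds both end values.

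Let $u$ be a maximizer and $h$ the direction of the segment. Put $I=\{i:u_i<1\}$ and $d_i=1-u_i^2$. Some $h_i$ with $i\in I$ is nonzero, since otherwise $\Psi\ge\Psi(u)$ on the whole segment. The function $\sum_I\psi(u_i+th_i)$ has a local maximum at $t=0$, so
$$\sum_Id_iu_ih_i=0,\qquad\sum_I(2-3d_i)h_i^2\le0.$$
Since $\sum_Id_i^2<8/9$, exactly one index, say $1$, has $d:=d_1\ge2/3$, and $h_1\neq0$.

Put $f=(\sum_{I\setminus1}d_i^2)^{1/2}<2/3$. The function $(1-t)/(2-3t)$ increases on $[0,2/3)$, so the Cauchy–Schwarz inequality gives
$$d^2(1-d)h_1^2\le\sum_{I\setminus1}\frac{d_i^2(1-d_i)}{2-3d_i}\ \sum_{I\setminus1}(2-3d_i)h_i^2\le\frac{f^2(1-f)}{2-3f}(3d-2)h_1^2.$$
Thus $E:=d^2(1-d)(2-3f)+f^2(1-f)(2-3d)\le0$. In terms of $k=d+f$ and $l=d^2+f^2<8/9$,
$$2E=-k^3+3lk^2-3lk+4l-3l^2 .$$
The derivative in $k$ is $-3((k-l)^2+l(1-l))<0$, and $k\le\sqrt{2l}$. Hence $E$ is at least its value at $d=f=\sqrt{l/2}\in(0,2/3)$. That value is positive, a contradiction. □

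Define $\phi(x,s)=\max\{t>0:\sigma(x,s)\in tD\}$. Then
$$(x,s)\in\mathcal N\iff\phi(x,s)\ge\sqrt{\tau_1\mu}.\tag{5}$$

**Lemma 3.2.** *Assume (4). Let $x,s\succ0$ have NT scaling $p$ and scaled point $w$. There is $\omega\succeq0$ such that*
$$\lambda(\omega)\bullet u\ge1\ \ (u\in D),\qquad\langle\omega,w\rangle=\phi(x,s),\qquad\omega\circ w\preceq\phi(x,s)\,\omega .\tag{6}$$
*The linear function $\ell(x',s')=\frac12\langle\omega,Q_px'+Q_{p^{-1}}s'\rangle$ satisfies $\ell\ge\phi$, with equality at $(x,s)$. In particular, $\phi$ is jointly concave.*

*Proof.* Write $w=\sum\sigma_ic_i$ and $\phi=\phi(x,s)$. The point $\sigma/\phi$ lies on the boundary of the convex set $D$. Choose a supporting vector $(\omega_i)$ there, which is nonnegative by (3). Normalize it so that $\sum\omega_iu_i\ge1$ on $D$, with equality at $\sigma/\phi$. By (3) again, $\omega_i=0$ whenever $\sigma_i>\phi$.

Since $D$ is invariant under permutations, $\omega=\sum\omega_ic_i$ satisfies (6). Lemma 2.2 gives $\ell\ge\phi$. So $\phi$ is a pointwise minimum of linear functions. □

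**Theorem 3.1.** *If (4) holds, then for every $\mathcal K$-LP problem the points of $\mathcal N$ with given residuals and given gap form a convex set. If (4) fails, this is false for the feasible points of some LP.*

*Proof.* Two points with equal residuals satisfy $\langle x-x',s-s'\rangle=0$, so the gap is affine on the segment between them. The first statement now follows from (5) and Lemma 3.2.

Suppose that (4) fails. Choose $d\in(2/3,\beta)$ with $2d^2<\eta^2\beta^2$, and put $t=\sqrt{1-d}$. Choose an integer $k$ and $t'\in(\sqrt{1-\beta},1)$ with $2\psi(t)+k\psi(t')=\eta^2\beta^2$. Near $t$ the function $\psi$ is strictly concave. Fix a small $\epsilon>0$ and then decrease $t'$ slightly. The vectors
$$u_\pm=(t\pm\epsilon,\ t\mp\epsilon,\ t',\dots,t')\in\mathbb R^{k+2}$$
then satisfy the inequalities defining $D$, while their midpoint does not.

Let $r=k+3$. Choose $\theta,\theta'>0$ with $\theta\theta'=r/\tau_1-\|u_+\|^2>1$ and $\theta-\theta'=\|u_+-u_-\|$. Put
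$$x_+=(u_+,\theta),\quad s_+=(u_+,\theta'),\quad x_-=(u_-,\theta'),\quad s_-=(u_-,\theta).$$
Both pairs have $\tau_1\mu=1$ and lie in $\mathcal N$, and $\langle x_+-x_-,s_+-s_-\rangle=0$. So both are feasible for the LP with $\ker A=\mathbb R(x_+-x_-)$, $b=Ax_+$ and $c=s_+$. Their midpoint has the same gap and is not in $\mathcal N$. □

## 4 Search Direction and Plane Search

Fix an iterate in $\mathcal N$. Apply the NT scaling and multiply by a constant, so that $x=s=v=\sum v_jc_j$ and $\tau_1\mu=1$. Then $(v_j)\in D$ and $\sum v_j^2=r/\tau_1$.

With centering parameter $\tau_1$, the two directions of [11] satisfy
$$v\circ(\Delta x_\pm+\Delta s_\pm)=(e-v^2)^\pm .$$
A full step along the negative direction removes the residuals, and the positive direction leaves them unchanged. For $\alpha\in[0,1]^2$, put
$$(\Delta x(\alpha),\Delta s(\alpha))=\alpha_1(\Delta x_-,\Delta s_-)+\alpha_2(\Delta x_+,\Delta s_+),\qquad z(\alpha)=(v+\Delta x(\alpha),\,v+\Delta s(\alpha)).$$
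The mean of the two components of $z(\alpha)$ is $m=\sum m_jc_j$, where
$$m_j=v_j+\frac{\alpha_1}2\Big(\frac1{v_j}-v_j\Big)\ \text{ if }v_j\ge1,\qquad m_j=v_j+\frac{\alpha_2}2\Big(\frac1{v_j}-v_j\Big)\ \text{ if }v_j<1.\tag{7}$$
In particular, $m_j\ge\min(v_j,1)$.

The gap $\mu(\alpha)$ of $z(\alpha)$ satisfies $\mu(\alpha)/\mu=1-\delta_1(\alpha)+\delta_2(\alpha)$, where
$$\delta_1(\alpha)=\frac{\tau_1}r\sum_j\big(\alpha_1(v_j^2-1)^+-\alpha_2(1-v_j^2)^+\big),\qquad\delta_2(\alpha)=\frac{\tau_1}r\langle\Delta x(\alpha),\Delta s(\alpha)\rangle .$$
At a feasible iterate, $\delta_2=0$. Since $\sum_j\min(v_j^2,1)\ge r(1-\beta)$, we always have
$$\delta_1(\alpha)\le(1-\tau_2)\alpha_1.\tag{8}$$

Write $g(\alpha)=\sqrt{\mu(\alpha)/\mu}$, and call $\alpha$ *admissible* if $z(\alpha)\in\mathcal N$. By (5), this means that $z(\alpha)$ is interior and $\phi(z(\alpha))\ge g(\alpha)$. For a bound $\bar\alpha\le1$, the plane search is
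$$\min\{\mu(\alpha):\ \alpha\in[0,\bar\alpha]\times[0,1],\ \alpha\text{ admissible}\}.\tag{9}$$
Both $\phi$ and, at a feasible iterate, $g$ are concave in $\alpha$. So Lemma 3.2 alone does not control the constraint across different gaps.

## 5 Analysis of the Plane Search

Sections 5.1 and 5.2 assume $\beta\le1/2$, as in [11]. Then (4) holds and $v_j\ge1/\sqrt2$.

### 5.1 Technical Lemmas

Let $\alpha\in[0,1]^2$ be such that $z(\alpha)$ is interior, and put
$$g=g(\alpha),\qquad\kappa=\max\Big\{1-\frac{\alpha_1}2,\ \frac{0.3+2g}{\sqrt2}\Big\},\qquad\theta=\min_k(\kappa v_k+m_k).$$

**Lemma 5.1.** $\kappa v-m+(\theta-2g)e\succeq0$.

*Proof.* We must show $(m_j-\kappa v_j)-(m_k+\kappa v_k)\le-2g$ for all $j,k$. If $v_j\ge1$, then $\kappa\ge1-\alpha_1/2$ and (7) give $m_j-\kappa v_j\le1-\kappa$. If $v_k\ge1$, then $m_k+\kappa v_k\ge1+\kappa$. These bounds are the values at $v_j=1$ and $v_k=1$, so we may assume $v_j,v_k\in[1/\sqrt2,1]$.

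On this interval, $t+\frac{\alpha_2}2(1/t-t)$ has derivative in $[-1/2,1]$. Hence the left side is at most
$$|v_j-v_k|-\kappa(v_j+v_k)\le0.3-\sqrt2\kappa\le-2g.\qquad\square$$

Concavity gives only $\ell(v,v)\ge1$ for the supporting functions of Lemma 3.2. The next lemma improves this by a term of first order in $1-g$.

**Lemma 5.2.** *Suppose $\phi(z(\alpha))\le g$, and let $\ell$ be the function of Lemma 3.2 at $z(\alpha)$. Then*
$$\ell(v,v)\ge1+(1-g)/\kappa .$$

*Proof.* Take $p,w,\omega$ from Lemma 3.2 and $q,\bar q$ from Lemma 2.1. Put $P=Q_q\omega\succeq0$ and $R=Q_{\bar q}\omega\succeq0$. By Lemma 2.1,
$$\ell(v,v)=\langle P+R,v\rangle,\qquad\operatorname{tr}R=\langle\omega,\bar q^2\rangle,\qquad\operatorname{tr}P=\operatorname{tr}\omega+\operatorname{tr}R.$$
By (2), $m=(Q_q+Q_{\bar q})w$. The second identity in (1), together with (6), gives
$$\langle P-R,m\rangle=\langle\omega\circ w,\,e+2\bar q^2\rangle\le g+2g\operatorname{tr}R .$$
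Therefore
$$\begin{aligned}\kappa\,\ell(v,v)+g&\ge\kappa\langle P+R,v\rangle+\langle P-R,m\rangle-2g\operatorname{tr}R\\&=\langle P,\kappa v+m-\theta e\rangle+\theta\operatorname{tr}\omega+\langle R,\kappa v-m+(\theta-2g)e\rangle .\end{aligned}$$
The last term is nonnegative by Lemma 5.1. Since $\kappa v+m-\theta e\succeq0$, Lemma 2.1 bounds the sum of the first two terms below by $\lambda(\omega)\bullet\lambda(\kappa v+m)$. By (3) and (7), $\lambda(\kappa v+m)\in(\kappa+1)D$. So (6) yields $\kappa\,\ell(v,v)+g\ge\kappa+1$. □

### 5.2 Global Optimality

**Theorem 5.1.** *Let $\beta\le1/2$, and let $\alpha\in[0,1]^2$ be admissible with $\mu(\alpha)<\mu$. Assume one of the following.*

(i) *$\delta_2(\alpha)\ge0$, and either $\tau_2\ge1/25$ or $\alpha_1\le0.95$.*

(ii) *$\alpha_1\le1/2$, $\mu(\alpha)\ge(1-\alpha_1)\mu$ and $\delta_1(\alpha)\ge\alpha_1/2$.*

*Then $\phi(z(t\alpha))>g(t\alpha)$ for $0<t<1$. In particular, $t\alpha$ is admissible for all $t\in[0,1]$.*

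*Proof.* The segment $z(t\alpha)$, $0\le t\le1$, is interior. Abbreviate $\delta_i=\delta_i(\alpha)$, so that $g(t\alpha)^2=1-t\delta_1+t^2\delta_2$. In both cases $\alpha_1>0$, and $g(t\alpha)<1$ for $0<t\le1$.

The continuous function $\rho(t)=\phi(z(t\alpha))/g(t\alpha)$ is at least $1$ at $t=0$ and $t=1$. If the conclusion fails, $\rho$ attains its minimum at some $t\in(0,1)$, with $\rho(t)\le1$. Fix this $t$, put $g=g(t\alpha)$ and $a=t\alpha_1$, and let $\ell$ be the supporting function at $z(t\alpha)$.

Since $\ell\ge\phi$, the smooth function $t'\mapsto\ell(z(t'\alpha))/g(t'\alpha)$ is also minimal at $t$. Its numerator is affine, with value $\ell(v,v)$ at $0$. Setting its derivative to zero gives
$$\ell(v,v)=\rho(t)\Big(g-t\frac{dg}{dt}\Big)=\rho(t)\,\frac{2-t\delta_1}{2g}\le\frac{2-t\delta_1}{2g}.\tag{10}$$
We contradict this with Lemma 5.2, applied to the step $t\alpha$.

*Case (i).* We claim that $g>1/5$ and
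$$(2-a)(1-g)<4g.\tag{11}$$

- If $\tau_2\ge1/25$, then (8) gives $g^2\ge1-24a/25>1/25$. Hence $2-a\le(23+25g^2)/24$. So (11) follows from $25g^3-25g^2+119g-23>0$, which holds because this cubic is increasing and vanishes at $1/5$.
- If $\alpha_1\le0.95$, then $g^2\ge1-a>0.05$, so $g>0.22$ and $2-a\le1+g^2$. So (11) follows from $g^3-g^2+5g-1>0$, which holds because this cubic is increasing and is positive at $0.22$.

For $g>1/5$ we also have $(0.3+2g)(1-g)<2\sqrt2\,g$. Together with (11), this says $\kappa<2g/(1-g)$. Lemma 5.2 now gives
$$\ell(v,v)>1+\frac{(1-g)^2}{2g}=\frac{1+g^2}{2g}\ge\frac{2-t\delta_1}{2g},$$
contrary to (10).

*Case (ii).* By case (i) we may assume $\delta_2<0$. Then $g(t\alpha)^2$ is concave in $t$, so $g^2\ge1-a\ge1/2$. It follows that $\kappa=(0.3+2g)/\sqrt2$, that $g/\kappa>0.58$, and that $1-g\le a/1.7$. By Lemma 5.2,
$$g\,\ell(v,v)\ge1-0.42(1-g)>1-a/4\ge1-t\delta_1/2,$$
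again contrary to (10). □

Part (ii) allows arbitrary residuals, and its safeguards fit the analysis of [11]. The bound $\mu(\alpha)\ge(1-\alpha_1)\mu$ is what the proof of Lemma 5.10 there establishes. If $\eta=1$, $\tau_1\le1/8$ and $\alpha_2\le\alpha_1\sqrt{r/(\beta\tau_1)}$, then
$$\delta_1(\alpha)\ge(1-\tau_1-\sqrt{\beta\tau_1})\,\alpha_1\ge5\alpha_1/8 .$$

**Theorem 5.2.** *Let the iterate be feasible and $\beta\le1/2$. Take $\bar\alpha=1$ if $\tau_2\ge1/25$, and $\bar\alpha=0.95$ otherwise. Then problem (9) attains its optimal value $\mu^*$, and the following hold.*

1. *The gaps below $\mu$ reached by admissible steps in (9) form the interval $[\mu^*,\mu)$.*
2. *The admissible steps in (9) that reach a given gap form a segment.*
3. *Every local minimizer of (9) with $\mu(\alpha)<\mu$ is a global minimizer.*

*Proof.* Here $\mu(\alpha)$ is affine, and $\mu(\alpha)\ge\tau_2\mu$ by (8). So $\det x\det s=\prod\sigma_i^2$ is bounded away from zero on admissible steps. The admissible set is therefore compact, and the optimum is attained. Part 1 follows from Theorem 5.1(i), and part 2 from the concavity of $\phi$.

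For part 3, let $\alpha,\alpha'$ be admissible steps in (9) with $\mu(\alpha')<\mu(\alpha)<\mu$. Choose $t\in(0,1)$ with $\mu(t\alpha')=\mu(\alpha)$. Theorem 5.1 gives $\phi>g$ at $t\alpha'$. For $0<\epsilon<1$, the step $(1-\epsilon)\alpha+\epsilon t\alpha'$ has gap $\mu(\alpha)$, and it satisfies $\phi>g$ by concavity. Increasing $t$ slightly keeps this step admissible and lowers its gap. As $\epsilon$ is arbitrary, $\alpha$ is not a local minimizer. □

Thus $\mu^*$ can be found by bisection. To test a value $\mu'<\mu$, maximize the concave function $\phi(z(\alpha))$ over the interior points of the segment $\mu(\alpha)=\mu'$ in the box, and compare with $\sqrt{\mu'/\mu}$. No further Newton system is needed. For the choice $\tau_1=1/8$, $\beta=1/2$ allowed in [11], we have $\tau_2=1/16$, and the whole square $[0,1]^2$ is covered.

### 5.3 Sharpness of the Threshold

**Theorem 5.3.** *Let $\eta\ge1$, and suppose that*
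$$\sqrt{1-\beta}\,(1+5\tau_1)>6\sqrt{\tau_1}.\tag{12}$$
*Then there are a problem over $\mathbb S^2_+\times\mathbb R^N_+$ and a feasible iterate in $\mathcal N$ for which the admissible steps in $[0,1]^2$ form a disconnected set. Moreover, (9) with $\bar\alpha=1$ has a gap-reducing local minimizer that is not global. For every $\tau_2<1/25$, condition (12) holds when $\tau_1$ is close enough to $\tau_2$.*

*Proof.* Let $r=N+2$ and $v=(\operatorname{diag}(k,1),l,\dots,l)$, where $k\ge4$ and $k^2+1+Nl^2=r/\tau_1$. For large $N$ we have $l>1$. Then $(v,v)\in\mathcal N$, and the positive direction is zero. Put $h=v^{-1}-v$ and
$$\Delta x_-=h/2+E,\qquad\Delta s_-=h/2-E,\qquad E=\Big(\begin{pmatrix}0&\epsilon\\ \epsilon&0\end{pmatrix},f,\dots,f\Big),$$
where
$$f^2=\tfrac14(l-1/l)^2+\delta,\qquad\delta=\big(\tfrac14(k-1/k)^2-2\epsilon^2\big)/N .$$
We fix $k$ and $\epsilon$ below, and then take $N$ so large that $l>1$, $f$ is real and $|\delta|\le1-\tau_1$. Since $\langle\Delta x_-,\Delta s_-\rangle=0$, this is the negative direction for the problem with $\ker A=\mathbb R\Delta x_-$, $b=Av$ and $c=v$.

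Write $t=\alpha_1$, so that $g^2=1-(1-\tau_1)t$. Each scalar coordinate has product $l^2+t(1-l^2)-t^2\delta\ge g^2$, and so contributes nothing to $\Psi$.

The two matrix blocks have diagonal $(m_1,1)$, where $m_1=k-t(k-1/k)/2\ge2$, and off-diagonal entries $\pm t\epsilon$. Suppose $t^2\epsilon^2<m_1$. Taking the determinant and trace of their product shows that their values $\sigma_-\le\sigma_+$ satisfy
$$\sigma_-\sigma_+=m_1-t^2\epsilon^2,\qquad\sigma_+-\sigma_-=m_1-1 .$$
In particular $\sigma_+\ge1\ge g$. So the step is admissible exactly when $\sigma_-\ge\gamma:=\sqrt{1-\beta}\,g$. For $t>0$ this means
$$\epsilon^2\le F(t):=(m_1+\gamma)(1-\gamma)/t^2 .$$

As $k\to\infty$,
$$\frac{F'(1)}{F(1)}\ \longrightarrow\ -3+\frac{\sqrt{1-\beta}\,(1-\tau_1)}{2\sqrt{\tau_1}\,\big(1-\sqrt{(1-\beta)\tau_1}\big)},$$
which is positive by (12). Fix $k$ with $F'(1)>0$. Choose $t_0\in(0,1)$ and $\epsilon$ with $F(t_0)<\epsilon^2<F(1)$. Since $F(1)<m_1$ for all $t\in[0,1]$, the blocks stay positive definite.

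Now $t=1$ and all small $t$ are admissible, while $t_0$ is not. The largest admissible $t<t_0$ gives a local minimizer that is not global. Finally, at $\beta=0$ condition (12) reads $(1-\sqrt{\tau_1})(1-5\sqrt{\tau_1})>0$. □

The cone $\mathbb S^2_+$ is a second-order cone, so the example is both an SDP and an SOCP. Its step is the ordinary NT step. For $\eta\ge\sqrt r$, the set $\mathcal N$ is the classical neighbourhood $\lambda_{\min}(Q_{x^{1/2}}s)\ge\tau_2\mu$. Hence the line search of the classical long-step method can also have a disconnected admissible set.

## 6 Semidefinite Descriptions of the Neighbourhood

For real symmetric matrices and a fixed gap $\bar\mu$, the classical neighbourhood is described by
$$\begin{pmatrix}X&\gamma I\\ \gamma I&S\end{pmatrix}\succeq0,\qquad\gamma=\sqrt{\tau_2\bar\mu}.$$
One might expect a similar formula behind Theorem 3.1. A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. Since $x\in\mathcal K$ exactly when $L_x$ is positive semidefinite, every set defined by $\mathcal K$-LP constraints is of this kind.

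Let invertible matrices act on pairs of symmetric matrices by $G\cdot(X,S)=(GXG^T,G^{-T}SG^{-1})$. This action preserves $\sigma$. The first lemma is a version of the local obstruction of [15] in which the base point moves to infinity.

**Lemma 6.1.** *Let $\mathcal C\subset\mathbb S^n\times\mathbb S^n$ be a spectrahedral shadow, $z$ a pair and $\ell$ an affine function. Suppose that $G\cdot z\in\mathcal C$ and $\ell(G\cdot z')\ge0$ for all invertible $G$ and all $z'\in\mathcal C$. Then, for each invertible $T$, the function $f(U)=\ell(TUT^{-1}\cdot z)$ of a unit upper triangular matrix $U$ is a sum of squares of polynomials.*

*Proof.* Changing $z$ and $\ell$, we may take $T=I$. Write $\mathcal C=\pi\{w:M(w)\succeq0\}$. After restricting to the affine hull and removing the common kernel, the inequality is strictly feasible. By SDP duality, every affine $\ell'\ge0$ on $\mathcal C$ satisfies $\ell'(\pi w)=\operatorname{tr}(BM(w))+c_0$ for some $B\succeq0$ and $c_0\ge0$.

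Choose a semialgebraic section $w(z')$ of $\pi$ (see [4]), and put $\Phi(z')=(1,M(w(z'))^{1/2})\in\mathbb R^N$. Every such $\ell'$ then equals $\|\Gamma\Phi\|^2$ on $\mathcal C$ for some $N\times N$ matrix $\Gamma$.

For $t>0$, let $D_t=\operatorname{diag}(t^{-1},\dots,t^{-n})$ and $F(t,U)=\Phi(UD_t\cdot z)$. We claim that, for some $U_0$ and positive integers $j,k$, the map $t^jF(t^k,U)$ extends analytically to a neighbourhood of $(0,U_0)$. This is Puiseux's theorem with parameters, and we recall the argument.

Each component of $F$ is a root of a square-free polynomial with coefficients polynomial in $(t,U)$. It is continuous off the zero set of a nonzero polynomial. Multiply all these exceptional polynomials, leading coefficients and discriminants. Write the product as $t^i\Delta(t,U)$ with $\Delta(0,\cdot)\not\equiv0$, and choose $U_0$ with $\Delta(0,U_0)\ne0$. On a small complex polydisc about $(0,U_0)$ with $t=0$ removed, the roots form an unramified covering. They become single-valued after a substitution $t\mapsto t^k$, and they grow at most like a power of $1/|t|$. By continuity, each component of $F$ agrees with one root on the real points with $t>0$. This proves the claim.

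Put
$$\Theta(t,U)=t^jF(t^k,\,U_0D_{t^k}UD_{t^k}^{-1})=t^j\,\Phi(U_0D_{t^k}U\cdot z).$$
Conjugation by $D_{t^k}$ multiplies each entry above the diagonal by a positive power of $t$. So for each $U$, $\Theta(\cdot,U)$ is a convergent power series in $t$, and its coefficients are polynomials in $U$. Applying the first paragraph to $\ell'(z')=\ell((U_0D_{t^k})^{-1}\cdot z')$ gives matrices $\Gamma_t$ with
$$f(U)=\|\Gamma_t\Theta(t,U)\|^2\qquad\text{for all }U\text{ and all }t>0.$$

Convergent power series in $t$ form a discrete valuation ring. The module generated by the vectors $\Theta(\cdot,U)$ therefore has a finite basis $\Theta(\cdot,U_i)$ chosen among them. Write $\Theta(t,U)=\sum_ih_i(t,U)\Theta(t,U_i)$ with convergent series $h_i(\cdot,U)$. By Cramer's rule, $h_i$ is a combination of the components of $\Theta$ with fixed Laurent series as coefficients. So $h_i(0,U)$ is a polynomial in $U$.

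The vectors $\Gamma_t\Theta(t,U_i)$ have constant norm, so they converge to vectors $a_i$ along some sequence $t\to0$. Hence $f(U)=\|\sum_ih_i(0,U)a_i\|^2$. □

In the next lemma, $\xi\in\mathbb R^3$ is a row, $\zeta\in\mathbb R^3$ is a column, and
$$\Xi=(\xi,\ \zeta,\ t_1\xi_1,\ t_1\zeta_2,\ t_2\xi_2,\ t_2\zeta_3).$$

**Lemma 6.2.** *Let $f=f_0(t_1,t_2,t_1t_2)+H(\Xi)+c_0(\xi\zeta)^2$, where $\deg f_0\le2$, $f_0(0)=0$, and $H$ is a quadratic form. If $f$ is a sum of squares, then $H(\Xi)\ge0$ for all $t_1,t_2,\xi,\zeta$.*

*Proof.* Let $f=\sum h_j^2$, so that $\deg h_j\le2$ and $h_j(0)=0$. The quadratic part of each $h_j$ vanishes wherever the six forms
$$t_1t_2,\quad t_1\xi_1,\quad t_1\zeta_2,\quad t_2\xi_2,\quad t_2\zeta_3,\quad\xi\zeta$$
do. On $t_1=t_2=0$ it is therefore a multiple of $\xi\zeta$. Subtracting this multiple and the term in $t_1t_2$ leaves $t_1l_1(t_1,\xi,\zeta)+t_2l_2(t_2,\xi,\zeta)$, with $l_1,l_2$ linear.

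The six forms vanish when $t_2=\xi_1=\zeta_2=0$ and one of $\xi_3,\zeta_3$ is zero. Hence $l_1$ is a combination of $\xi_1,\zeta_2$. In the same way, $l_2$ is a combination of $\xi_2,\zeta_3$. So
$$h_j=a_j(t_1,t_2,t_1t_2)+b_j(\Xi)+c_j\,\xi\zeta$$
with linear forms $a_j,b_j$. Comparing terms of degree two in $(\xi,\zeta)$ gives
$$H(\Xi)=\sum b_j(\Xi)^2+2\,\xi\zeta\sum c_ja_j .$$
None of $t_1\xi_3\zeta_3$, $t_2\xi_1\zeta_1$, $t_1t_2\xi_1\zeta_1$ is a product of two entries of $\Xi$. Thus $\sum c_ja_j=0$. □

**Theorem 6.1.** *Let $\eta=1$ and $\bar\mu>0$, and let $\mathcal J$ have a simple factor of rank at least 5. No spectrahedral shadow in $\mathcal J\times\mathcal J$ agrees with $\mathcal N$ on the set $\{x,s\succ0:\langle x,s\rangle=r\bar\mu\}$.*

*Proof.* Scale so that $\tau_1\bar\mu=1$. The simple factor is an algebra of Hermitian matrices, so it contains $\mathbb S^5$. Restrict a supposed shadow to the pairs $(X+e',S+e')$, where $X,S\in\mathbb S^5$ and $e'=e-I_5$. We obtain a shadow $\mathcal C$ that agrees with $\{\Psi(\sigma(X,S))\le\beta^2\}$ on
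$$\Sigma=\{X,S\succ0:\operatorname{tr}XS=r/\tau_1-r+5\}.$$
Choose distinct positive numbers with $v_1<v_4<1<v_2,v_3,v_5$, such that $\Psi(v)=\beta^2$ and $(V,V)\in\Sigma$ for $V=\operatorname{diag}(v)$. Put
$$\omega_i=v_i(1-v_i^2)^+,\qquad\Omega=\operatorname{diag}(\omega),\qquad\ell(X,S)=\operatorname{tr}\,\Omega(X+S-2V).$$

We first show that $\ell\ge0$ on $\mathcal C$. The point $(V,V)\in\mathcal C$ is a limit of points of $\Sigma\setminus\mathcal C$. So it minimizes some nonzero function $\operatorname{tr}(B_1X+B_2S)$ over $\mathcal C$. The orbit of $(V,V)$ lies in $\mathcal C$, and differentiating along it gives $B_1V=VB_2$. Since the $v_i$ are positive and distinct, $B_1=B_2=\operatorname{diag}(\omega')$.

Diagonal scalings show $\omega'\ge0$, and a transposition shows $(\omega_2'-\omega_5')(v_2-v_5)\le0$. Varying $v$ with $\Psi(v)$ and $\|v\|$ fixed gives $\omega'=c_1\omega+c_2v$. As $\omega_2=\omega_5=0$, the two inequalities force $c_2=0$, and then $c_1>0$. So $\ell\ge0$ on $\mathcal C$. The same argument applies to every set $G\cdot\mathcal C$, so Lemma 6.1 applies with $z=(V,V)$.

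Let $M_1=I+t_1E_{12}$ and $M_2=I+t_2E_{23}$ be $3\times3$ elementary matrices, and put
$$U=\begin{pmatrix}1&\xi M_2&0\\0&M_1M_2&M_1\zeta\\0&0&1\end{pmatrix},\qquad M_*=\begin{pmatrix}0&-3&-8\\1&0&0\\0&1&3\end{pmatrix}.$$
The matrix $M_*$ has characteristic polynomial $(\lambda-1)^3$ and cyclic vector $e_1$. So there is an invertible $R$ such that $M=RM_1M_2R^{-1}$ equals $M_*$ at $t_1=t_2=1$.

Let $a=(1,1)^T/\sqrt2$ and $b=(1,-1)^T/\sqrt2$. Put $y=\xi M_1^{-1}R^{-1}$ and $y'=RM_2^{-1}\zeta$, so that $yMy'=\xi\zeta$. With $T=\begin{pmatrix}0&R&0\\a&0&b\end{pmatrix}$ and $G=TUT^{-1}$, we have
$$G=\begin{pmatrix}M&My'b^T\\ a\,yM&I\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}M^{-1}&-y'b^T\\-ay&I+(\xi\zeta)\,ab^T\end{pmatrix}.$$
The entries of $y$, $y'$, $yM$ and $My'$ are linear in $\Xi$. Those of $M$ and $M^{-1}$ are affine in $t_1,t_2,t_1t_2$. Hence
$$\ell(G\cdot z)=\sum_{i,j}\omega_iv_j\big(G_{ij}^2+(G^{-1})_{ji}^2\big)-2\sum_i\omega_iv_i$$
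has the form in Lemma 6.2, with
$$H=\frac{\omega_1(v_4+v_5)}2\big((My')_1^2+y_1^2\big)+\frac{\omega_4}2\sum_{j\le3}v_j\big((yM)_j^2+(y'_j)^2\big)+\omega_4v_4\,\xi\zeta .$$
By Lemmas 6.1 and 6.2, $H\ge0$. But take $t_1=t_2=1$, $y'=e_1$ and $y=-e_2^T$. Then $My'=e_2$, $yM=-e_1^T$ and $\xi\zeta=-1$. This gives $H=\omega_4(v_1-v_4)<0$, a contradiction. □

The theorem concerns one description valid for all pairs. It says nothing about the bounded section belonging to a particular problem.

## 7 Conclusions

Although the plane search is nonconvex, at a feasible NT iterate with $\beta\le1/2$ and $\tau_2\ge1/25$ it can be solved globally by one-dimensional searches. Table 1 lists the two sharp thresholds.

**Table 1.** Summary of Thresholds

| Property | Holds for every problem if | Fails for some problem if |
|---|---|---|
| Convex sections at fixed residuals and gap | $\beta\le2/3$ or $\eta\beta\le2\sqrt2/3$ | $\beta>2/3$ and $\eta\beta>2\sqrt2/3$ |
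| Gap-reducing steps can be shortened, and gap-reducing local minimizers are global (NT, feasible iterate, $\alpha\in[0,1]^2$) | $\beta\le1/2$ and $\tau_2\ge1/25$ | $\tau_2<1/25$ and $\beta$ is small enough |

We have not treated the $xs$ and $sx$ directions, global optimality at infeasible iterates, or semidefinite descriptions when all simple factors have rank below 5.
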